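\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}_n}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}[1]{\|#1\|_{\mathrm{TV}}}

\begin{document}
\title{The limits of support detection by total-variation minimization in two or more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
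We ask how strong a point source must be for total-variation minimization to detect it. The data are the Fourier coefficients in a cube with cut-off frequency $f_c$ in dimension $d\ge2$, corrupted by adversarial noise of $\ell_2$ norm $\delta$. The sources are separated by $\gamma/f_c$. The known arguments guarantee detection above an amplitude of order $\delta$, while the information-theoretic threshold for large $\gamma$ is $\delta f_c^{-d/2}$. For every $\gamma$ and infinitely many $f_c$, we construct a problem whose unique solution misses a source of amplitude $\delta f_c^{-1+\Omega(1/\gamma)}$. For large $\gamma$ we prove that sources above $\delta f_c^{-1+O(1/\gamma)}$ are never missed. As the separation grows, the known guarantee can thus be improved by almost one power of $f_c$ and no more. No fixed separation makes the method minimax optimal.
\end{abstract}

\section{Introduction}
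In many imaging problems the aim of super-resolution is to decide which point sources are present. It is then important to know whether a source that stands far above the noise can be lost because of what lies elsewhere in the field of view. Consider a signal
\begin{equation}
x=\sum_{t_j\in T}a_j\delta_{t_j}
\end{equation}
with complex amplitudes, supported on a set $T$ of $s\ge1$ points in $\TT^d=\R^d/\Z^d$. We observe the $n=(2f_c+1)^d$ coefficients
\begin{equation}
y(k)=\int_{\TT^d}e^{-i2\pi k\cdot t}x(\mathrm{d}t)+z(k),\qquad k\in\{-f_c,\dots,f_c\}^d,
\end{equation}
or $y=\F x+z$ for short. All that is known about the noise is that $\|z\|_2\le\delta$. The estimate $\hat x$ is a solution of
\begin{equation}\label{eq:tv}
\min_{\tilde x}\ \TV{\tilde x}\quad\text{subject to}\quad\|\F\tilde x-y\|_2\le\delta,
\end{equation}
where $\tilde x$ ranges over the complex measures on $\TT^d$. We write $\lambda_c=1/f_c$. For a vector $t$, $|t|$ is its $\ell_1$ norm, and distances on $\TT^d$ are those induced by this norm.

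\begin{definition}[Separation, near and far regions]
The set $T$ is $\gamma$-separated if any two of its points are at distance at least $\gamma\lambda_c$. With $c=0.1649$ as in \cite{support}, the near region of $t_j$ is $U_j=\{t:|t-t_j|\le c\lambda_c\}$. The far region is $S=\TT^d\setminus\bigcup_jU_j$.
\end{definition}

Cand\`es and Fernandez-Granda proved that \eqref{eq:tv} recovers separated signals exactly when there is no noise \cite{superres} and stably otherwise \cite{noisy}. Fernandez-Granda \cite{support} then obtained guarantees for individual spikes. For $d=1$ and $\gamma=2$ he showed that
\begin{equation}\label{eq:three}
|a_j-\hat x(U_j)|,\qquad \lambda_c^{-2}\sum_j\int_{U_j}|t-t_j|^2\dd|\hat x|,\qquad|\hat x|(S)
\end{equation}
are all $O(\delta)$. Hence a spike is detected once its amplitude exceeds a multiple of $\delta$, whatever the other amplitudes are. Related bounds appear in \cite{azais,tang}.

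Poon, Keriven and Peyr\'e \cite{pkp1,pkp2} carried this analysis to arbitrary dimension, for the penalized form of \eqref{eq:tv}. The method bounds each error by the noise level times the norm of a dual certificate for the \emph{whole} signal. In the present model this gives $O(\delta\sqrt{s/n})$, which is of order $\delta$ when the spikes fill the torus. To our knowledge, no better bound for a single spike has been published without an assumption on the remaining amplitudes. Yet the noise can cancel a spike only if its amplitude is at most $\delta/\sqrt n$.

This leaves two questions. \emph{Is the factor $\sqrt s$ in the guarantee for one spike an artifact of the proof? If some loss is real, does it disappear when the sources are far enough apart?} We show that for $d\ge2$ part of the factor is an artifact, and the rest persists at every separation. Our first result is the example.

\begin{theorem}\label{th:lower}
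Let $d\ge2$, $\gamma\ge1$ and $M\ge2$ be integers, let $f_c=(\gamma+1)M$ and $\delta>0$, and set
\[
\eta_-=\frac{\delta\,f_c^{-1+\frac1{2\gamma+2}}}{12d\,(2\gamma+3)^d}.
\]
There are a nonnegative signal $x$ with $\gamma$-separated support of size $s=M^d+(d-1)M$ and a noise vector with $\|z\|_2=\delta$ for which \eqref{eq:tv} has a unique solution $\hat x$, and
\begin{itemize}
\item[(i)] $x$ has a spike of amplitude at least $\eta_-$ at the origin, but $\hat x$ vanishes on $\{|t|<\lambda_c/2\}$;
\item[(ii)] $\hat x$ has a spike of modulus at least $\eta_-$ at distance at least $\gamma\lambda_c/2$ from $T$;
\item[(iii)] $|\hat x|(S)\ge\delta/(6(2\gamma+3)^d)$.
\end{itemize}
\end{theorem}

For fixed $d$ and $\gamma$, the contribution of the missed spike to the data exceeds the entire noise vector, in norm, by a factor of order at least $f_c^{d/2-1+1/(2\gamma+2)}$. By (iii), the bound $O(\delta)$ on the total spurious mass cannot be improved. The local bounds can be improved, and our second result shows that the example is close to the worst case.

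\begin{theorem}\label{th:upper}
For each $d\ge2$ there is a constant $K$ with the following property. Let $K\le\gamma\le f_c$, let $T$ be $\gamma$-separated, and let $\|z\|_2\le\delta$. Then every solution $\hat x$ of \eqref{eq:tv} satisfies
\begin{itemize}
\item[(i)] $|a_j-\hat x(U_j)|\le\eta_+$ for all $t_j\in T$,
\item[(ii)] $\int_{U_j}|t-t_j|^2\dd|\hat x|\le\lambda_c^2\,\eta_+$ for all $t_j\in T$,
\item[(iii)] $|\hat x|(S\cap B)\le\eta_+$ for every ball $B$ of radius $\gamma\lambda_c$,
\end{itemize}
where, for a constant $C_{d,\gamma}$ depending only on $d$ and $\gamma$,
\[
\eta_+=C_{d,\gamma}\,\delta f_c^{-d/2}\,s^{\frac12-\frac1d+\frac K{d\gamma}}\ \le\ C_{d,\gamma}\,\delta f_c^{-1+\frac K\gamma}.
\]
\end{theorem}

Properties (i) and (ii) immediately give a localization bound of the form introduced in \cite{support}.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:upper}, if $|a_j|>\eta_+$ then
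\[
\dist(t_j,\operatorname{supp}\hat x)\le\lambda_c\min\Big\{c,\sqrt{\frac{\eta_+}{|a_j|-\eta_+}}\Big\}.
\]
\end{corollary}

For a large fixed integer $\gamma$, and $f_c$ running through the multiples of $\gamma+1$, the largest amplitude that \eqref{eq:tv} can miss is therefore
\[
\delta\,f_c^{-1+\Theta(1/\gamma)}\qquad\text{in every dimension }d\ge2.
\]
The loss relative to $\delta f_c^{-d/2}$ is due to the convex program, as the following benchmark shows.

\begin{proposition}\label{pr:bench}
Under the assumptions of Theorem~\ref{th:upper}, let $\tilde x$ be any feasible point of \eqref{eq:tv} with $\gamma$-separated support $\tilde T$. Then, for all $t_j\in T$ and a constant $C_d$ depending only on $d$,
\[
|a_j|\min\{1,\dist(t_j,\tilde T)/\lambda_c\}\le C_d\,\delta f_c^{-d/2}.
\]
\end{proposition}

When all the amplitudes are large, this rate is known from work of Diederichs and of Hockmann and Kunis; see \cite{hockmann} and the references there. We include a short proof because we make no such assumption. There is also no conflict between Theorem~\ref{th:lower} and the support stability results of Duval and Peyr\'e \cite{duval}, in which the signal is fixed and the noise tends to zero.

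The exponent $-1$ has a geometric explanation. The error in Theorem~\ref{th:lower} concentrates on a line, which meets only about $f_c$ resolution cells. Theorem~\ref{th:upper} shows that it cannot concentrate much more. The proof resembles the monotonicity formula for minimal surfaces: the error in a ball, divided by the radius, is almost increasing. We obtain this by localizing the dual certificate of the \emph{solution}, about which nothing is known except that it is bounded and low-pass. Lemma~\ref{le:local} does so without enlarging the spectrum, and is our main new tool.

The constant $K$ that we obtain is very large, and we do not determine the best coefficient of $1/\gamma$ in the exponent. We make no claim about random noise, other frequency domains, or the sharp rate for $d=1$.

\section{Proof of Theorem~\ref{th:lower}}
The problem is homogeneous in $(x,z,\delta)$, so one value of $\delta$ suffices. Set
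\[
\ell=2\gamma+2,\qquad J=dM,\qquad P=\ell J=2df_c.
\]
Let $\one=(1,\dots,1)$ and parametrize the diagonal of $\TT^d$ by $\iota(\theta)=(\theta/P)\one$, $\theta\in\R/P\Z$. This map multiplies distances by $\lambda_c/2$. The dual certificate will be
\[
q(t)=-\cos(2\pi f_c\,\one\cdot t),\qquad q(\iota(\theta))=-\cos\pi\theta.
\]
Its coefficient vector $p$ equals $-1/2$ at the two corners $\pm f_c\one$ and vanishes elsewhere. Thus $\|p\|_2^2=1/2$, and $\langle p,\F\tilde x\rangle=\int q\dd\tilde x$ for every measure $\tilde x$.

We take the integers $-P/2<j\le P/2$ and move every $\ell$th one towards the origin:
\[
\theta_j=\begin{cases}j-\frac12\operatorname{sgn}j&\text{if $\ell\mid j$ and $0<|j|<P/2$},\\ j&\text{otherwise.}\end{cases}
\]
A shift of this kind changes the associated product of sines by a power-law factor. This is the mechanism of the classical examples of Ingham and Levinson on nonharmonic Fourier series; see \cite{young}. The next two lemmas are proved in Sections~\ref{sec:line} and~\ref{sec:unique}.

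\begin{lemma}\label{le:line}
There are real weights $\mu_j$ of sign $(-1)^j$ such that $\mu=\sum_j\mu_j\delta_{\iota(\theta_j)}$ satisfies $\F\mu=-2p$ and
\[
|\mu_j|\ge\frac1{4d}f_c^{-1+1/\ell}\qquad\text{for }|j|\le\ell/2.
\]
\end{lemma}

\begin{lemma}\label{le:unique}
Let $x_1$ and $x_2$ be measures with $x_1=q|x_1|$, $x_2=q|x_2|$ and $\F x_1=\F x_2$. If $x_1$ is supported on
\[
\mathcal Z=\{\iota(j)+v/M:\ j\in\Z\setminus\ell\Z,\ v\in\Z^d\},
\]
then $x_1=x_2$.
\end{lemma}

The measure $\mu$ is almost invisible in the data, but subtracting it from the signal may increase the total variation. A background of other spikes will pay for the increase. Let $\Lambda$ consist of the points $\iota(1)+v/M$, where $v\in\{0,\dots,M-1\}^d$ is not a multiple of $\one$. Then $|\Lambda|=M^d-M\ge M^d/2$, and $q=1$ on $\Lambda$ because $M$ divides $f_c$. Let $\nu$ be the uniform probability measure on $\Lambda$. For any $A\ge0$, define
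\begin{equation}
x=\sum_{\ell\mid j}\mu_j\delta_{\iota(\theta_j)}+(A+2)\nu,\qquad
\hat x=x-\mu-2\nu=-\sum_{\ell\nmid j}\mu_j\delta_{\iota(j)}+A\nu.
\end{equation}
Since $\ell$ is even, $x$ is nonnegative. The signs of the weights also give $\hat x=q|\hat x|$.

The $J$ spikes of $x$ on the diagonal are at least $(\ell-\frac12)\lambda_c/2\ge\gamma\lambda_c$ apart. The points of $\Lambda$ are at least $1/M=(\gamma+1)\lambda_c$ apart. They are also at least this far from the diagonal, since each has two coordinates that differ by a nonzero multiple of $1/M$ modulo $1$. So $T$ is $\gamma$-separated and has the stated size.

We now choose the noise. Let $e=\F(\hat x-x)=2p-2\F\nu$. As $\langle p,\F\nu\rangle=1$, we have $\langle p,e\rangle=-1$ and $\|e\|_2^2\le4\|\F\nu\|_2^2$. The moduli of the Fourier coefficients of $\nu$ are $M$-periodic in each coordinate. By Parseval's identity their squares sum to $M^d/|\Lambda|\le2$ over one period. The observed cube has side $\ell M+1$, so it is covered by $(\ell+1)^d$ periods. Hence $0<\|e\|_2^2\le8(\ell+1)^d$. Set
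\begin{equation}\label{eq:delta}
\alpha=\|e\|_2^2/2,\qquad z=e+\alpha p,\qquad\delta=\alpha\|p\|_2\le3(\ell+1)^d.
\end{equation}
Then $\|z\|_2^2=\|e\|_2^2-2\alpha+\delta^2=\delta^2$. Moreover $y=\F\hat x+\alpha p$, so $\hat x$ is feasible.

For every feasible $\tilde x$,
\[
\TV{\tilde x}\ge\re\int q\dd\tilde x=\re\langle p,y\rangle+\re\langle p,\F\tilde x-y\rangle\ge\TV{\hat x}+\alpha\|p\|_2^2-\delta\|p\|_2=\TV{\hat x}.
\]
Equality forces $\tilde x=q|\tilde x|$ and $\F\tilde x=y-\alpha p=\F\hat x$. By Lemma~\ref{le:unique}, $\hat x$ is the only solution.

Properties (i) and (ii) follow from \eqref{eq:delta} and Lemma~\ref{le:line}, applied with $j=0$ and $j=\ell/2$. For (iii), the identity $\F\mu=-2p$ gives $\sum_j\mu_j=0$ and $\sum_j|\mu_j|\ge1$. The atoms with odd $j$ therefore have total mass at least $1/2$. They belong to $\hat x$ and lie at distance at least $\lambda_c/4>c\lambda_c$ from $T$. Together with \eqref{eq:delta} this proves (iii).

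\subsection{Proof of Lemma~\ref{le:line}}\label{sec:line}
Let $\zeta_j=e^{i2\pi\theta_j/P}$ and $\Pi(\zeta)=\prod_j(\zeta-\zeta_j)$. Since $P$ is even and $\sum_j\theta_j=P/2$, we have $\Pi(0)=-1$. Define
\begin{equation}\label{eq:weights}
\mu_j=\frac{\zeta_j^{P/2-1}}{\Pi'(\zeta_j)}=(-1)^{P/2}\prod_{l\ne j}\Big(2\sin\frac{\pi(\theta_j-\theta_l)}P\Big)^{-1}.
\end{equation}
Exactly $P/2-j$ factors in the product are negative, so $\mu_j$ has sign $(-1)^j$.

For an integer $k$, $\sum_j\mu_j\zeta_j^k$ is the sum of the residues of $\zeta^{P/2-1+k}/\Pi(\zeta)$ on the unit circle. It equals $0$ for $|k|<P/2$, it equals $1$ for $k=P/2$, and it equals $-1/\Pi(0)=1$ for $k=-P/2$. On the observed cube the sum of the coordinates lies in $[-P/2,P/2]$, and it reaches the endpoints only at $\pm f_c\one$. Therefore $\F\mu=-2p$.

If no node were moved, we would have $\Pi=\zeta^P-1$ and all the weights would have modulus $1/P$. Comparing the two products in \eqref{eq:weights}, we obtain for $|j|\le\ell/2$
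\[
P|\mu_j|=\prod_{1\le b<J/2}\ \prod_{\pm}\frac{\sin(\pi(\ell b\pm j)/P)}{\sin(\pi(\ell b\pm j-\frac12)/P)}.
\]
All the angles lie in $(0,\pi/2]$, where $\log\sin$ is concave and $\cot$ is convex and decreasing. Consequently
\begin{align*}
\log(P|\mu_j|)&\ge\frac\pi{2P}\sum_{1\le b<J/2}\sum_\pm\cot\frac{\pi(\ell b\pm j)}P\ge\frac\pi{\ell J}\sum_{1\le b<J/2}\cot\frac{\pi b}J\\
&\ge\frac1\ell\int_{\pi/J}^{\pi/2}\cot u\dd u\ge\frac1\ell\log\frac J\pi.
\end{align*}
The bound follows because $J/\pi\ge f_c/\ell$ and $\ell^{1/\ell}\le2$.

\subsection{Proof of Lemma~\ref{le:unique}}\label{sec:unique}
Both measures are supported on $\{|q|=1\}$. Let $\omega_l=e^{i2\pi Mt_l}$, where $t_1,\dots,t_d$ here denote the coordinates of $t$, and let $\omega=\prod_l\omega_l$. On $\{|q|=1\}$ we have $\omega^\ell=1$ and $q=-\omega^{-\ell/2}$. Consider
\[
G=1+(\omega+\omega^2+\dots+\omega^{\ell-1})\Big|\frac1d\sum_l\omega_l\Big|^2.
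\]
This is a polynomial of degree at most $\ell$ in each $\omega_l$, with no negative powers. Hence $g=-\omega^{-\ell/2}G$ has all its frequencies in the observed cube.

On $\{|q|=1\}$ the sum of powers of $\omega$ equals $\ell-1$ if $\omega=1$ and $-1$ otherwise. So $G\ge0$ on this set, with equality exactly when $\omega\ne1$ and $\omega_1=\dots=\omega_d$, that is, on $\mathcal Z$. Since
\[
\int G\dd|x_2|=\int g\dd x_2=\int g\dd x_1=\int G\dd|x_1|=0,
\]
$x_2$ is also supported on $\mathcal Z$.

Write $x_1-x_2=\sum b_{j,v}\delta_{\iota(j)+v/M}$, where $v\in\{0,\dots,M-1\}^d$ and $j$ runs over the $d(\ell-1)$ integers in $(0,\ell d)$ that are not divisible by $\ell$. Take $k\in\{-f_c,\dots,-f_c+M-1\}^d$ and $k'\in\{0,\dots,\ell-1\}^d$. The frequency $k+Mk'$ is observed, so
\[
\sum_je^{-i2\pi j(\one\cdot k')/(\ell d)}\,e^{-i2\pi k\cdot\iota(j)}\sum_vb_{j,v}e^{-i2\pi k\cdot v/M}=0.
\]
For fixed $k$, the sum $\one\cdot k'$ takes every value from $0$ to $d(\ell-1)$. This gives a Vandermonde system of full column rank, so each inner sum vanishes. Discrete Fourier inversion in $k$ yields $b_{j,v}=0$.

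\section{Proof of Theorem~\ref{th:upper}}\label{sec:upper}
In this section the constants $C$ and $c_1$, and those implied by $\lesssim$, are positive and depend only on $d$.

We dilate space by $L=2\pi f_c$ and regard $x$, $\hat x$ and $T$ as $L$-periodic objects on $\R^d$, with period cell $Q$. The points of $T$ are now at least $m=2\pi\gamma\le L$ apart, and the regions $U_j$ have radius $2\pi c\in[1,2]$. By choosing $K$ large we may assume that $m$ exceeds any given constant. Let $\cB$ be the space of bounded continuous functions with spectrum in $[-1,1]^d$, where the frequency $\xi$ corresponds to $e^{i\xi\cdot t}$. It contains the low-pass polynomials.

Let $h=\hat x-x$, and let $\phi$ be the low-pass polynomial with the same observed coefficients as $h$. Both $x$ and $\hat x$ are feasible, so Parseval's identity and Poisson summation give
\begin{equation}\label{eq:noise}
\|\phi\|_{L^2(Q)}\le\epsilon:=2\delta L^{-d/2},\qquad\int_{\R^d}\bar g\dd h=\int_{\R^d}\bar g\,\phi\dd t\quad\text{for Schwartz }g\in\cB.
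\end{equation}

No measure with the same observed coefficients as $\hat x$ has smaller total variation. By the Hahn--Banach theorem, integration against $\hat x$ over $Q$ therefore has norm $|\hat x|(Q)$ on the low-pass polynomials with the supremum norm. A polynomial $q$ that attains this norm can be normalized so that
\begin{equation}\label{eq:cert}
|q|\le1,\qquad\hat x=q|\hat x|,\qquad|q|=1\text{ on }\operatorname{supp}\hat x.
\end{equation}

Following \cite{noisy,tang}, we measure the error by its moments near the spikes and its mass elsewhere. Let $D$ be the positive measure equal to $|t-t_j|^2|\hat x|$ on each $U_j$ and to $|\hat x|$ on $S$. Put
\[
\cE=D+\sum_j\Big(|h(U_j)|+\Big|\int_{U_j}(t-t_j)\dd h\Big|\Big)\delta_{t_j},\qquad E_j=\cE(U_j).
\]
It suffices to show that $\cE(B)\le\eta_+$ for every ball $B$ of radius $m$.

Call a positive function $W$ a \emph{weight} if $W(t+t')\le W(t)(1+|t'|)^{2d+4}$ for all $t,t'$. We will use in particular
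\[
w_R(t)=(1+|t|/R)^{-2d-3}\quad(R\ge1),\qquad w=w_1.
\]
Every $g\in\cB$ is reproduced by convolution with a fixed Schwartz function. So if $|g|\lesssim W$ for a weight $W$, then the first and second derivatives of $g$ are also $\lesssim W$. Taylor's formula then gives
\begin{equation}\label{eq:taylor}
\Big|\int_A\bar g\dd h\Big|\lesssim\int_AW\dd\cE
\end{equation}
whenever $A$ is the union of a Borel subset of $S$ and some of the regions $U_j$.

Finally, let $\kappa$ be the square of the Fourier transform of a smooth even probability density supported in $[-\frac12,\frac12]^d$. It is an even Schwartz function in $\cB$, and
\[
\kappa\ge0,\qquad\kappa(t)\ge\tfrac12\ \text{ for }|t|\le1,\qquad\min\{1,|t|^2\}\lesssim1-\kappa(t)\lesssim\min\{1,|t|^2\}.
\]

We need three lemmas, which are proved in the subsections below. The first is the usual global bound.

\begin{lemma}\label{le:global}
$\cE(Q)\lesssim\epsilon\sqrt s$.
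\end{lemma}

The second provides a function that is close to $q$ near the origin, decays like $1/|t|$, and stays positively correlated with $q$ wherever $|q|=1$, up to a truncation error.

\begin{lemma}\label{le:local}
There is $r_0\ge2$, depending only on $d$, with the following property. Let $q\in\cB$ be a trigonometric polynomial with $|q|\le1$, and let $r_0\le r\le R$. Then there is a Schwartz function $g\in\cB$ such that
\begin{align}
|g(t)|&\lesssim\frac r{r+|t|}\,w_R(t),\label{eq:ga}\\
|g(t)-q(t)|&\lesssim(1+|t|)/r,\label{eq:gb}\\
\re\,\overline{g(t)}q(t)&\ge\frac{c_1\,1_{\{|t|\le R\}}}{(1+|t|/r)^2}-C\frac rR\,w_R(t)\qquad\text{if }|q(t)|=1.\label{eq:gc}
\end{align}
\end{lemma}

The third says that, up to noise, a spike accounts for only a fraction $O(1/m)$ of the error around it.

\begin{lemma}\label{le:spike}
For every $t_j\in T$,
\[
E_j\lesssim\frac1m\int w_m(t-t_j)\dd\cE+\int w_m(t-t_j)|\phi|\dd t.
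\]
\end{lemma}

To prove the theorem, translate so that the given ball is centered at the origin, and let $B_r=\{|t|\le r\}$. Taking $K\ge d$ ensures that $s\le f_c^d$, so $R=\max\{m,s^{1/d}\}$ is at most $L$. For $m\le r\le R$ let
\[
W_r(t)=\frac{(1+|t|/R)^{-d-1}}{r+|t|}.
\]
Because $R\le L$, the periodization of the numerator is bounded. The Cauchy--Schwarz inequality and Lemma~\ref{le:global} then give
\begin{equation}\label{eq:A}
\int W_r|\phi|\dd t+\frac1R\int(1+|t|/R)^{-d-1}\dd\cE\lesssim\epsilon_R:=\epsilon R^{d/2-1}\sqrt{\log R}.
\end{equation}

Let $g$ be given by Lemma~\ref{le:local}, so that $|g|\lesssim rW_r$. By \eqref{eq:cert}, \eqref{eq:gc} and \eqref{eq:A},
\[
\re\int_S\bar g\dd h\ge\frac{c_1}4\,\cE(B_r\cap S)-Cr\epsilon_R.
\]
By \eqref{eq:noise}, \eqref{eq:taylor} and \eqref{eq:A}, the left side is $\lesssim r\epsilon_R+r\sum_jW_r(t_j)E_j$. In addition, $\cE(B_r\setminus S)\le\sum_{|t_j|\le2r}E_j\lesssim r\sum_jW_r(t_j)E_j$. Hence
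\begin{equation}\label{eq:mono}
\Theta(r):=\frac{\cE(B_r)}r\lesssim\epsilon_R+\sum_jW_r(t_j)E_j.
\end{equation}

Since $r,R\ge m$, we have $W_r(t_j)\le W_r(t)(1+|t-t_j|/m)^{d+2}$. By the separation of $T$,
\[
\sum_jW_r(t_j)w_m(t-t_j)\le W_r(t)\sum_j(1+|t-t_j|/m)^{-d-1}\lesssim W_r(t).
\]
Lemma~\ref{le:spike} therefore bounds the sum in \eqref{eq:mono} by a constant times $\epsilon_R+m^{-1}\int W_r\dd\cE$. We also have
\[
\frac1{r+|t|}\le\frac1R+\int_r^R1_{\{|t|\le u\}}\frac{\mathrm du}{u^2}.
\]
Using \eqref{eq:A} once more, we arrive at the almost-monotonicity inequality
\[
\Theta(r)\le C\epsilon_R+\frac Cm\int_r^R\Theta(u)\frac{\mathrm du}u,\qquad m\le r\le R.
\]
Gr\"onwall's inequality gives $\Theta(m)\le C\epsilon_R(R/m)^{C/m}$. Since $\sqrt{\log R}\le\sqrt m\,R^{1/m}$ and $R\le ms^{1/d}$, we conclude that
\[
\cE(B_m)\le C_{d,\gamma}\,\epsilon\,s^{\frac12-\frac1d+\frac{C+1}{dm}}.
\]
This proves the theorem once $K\ge C+1$. The second bound on $\eta_+$ follows from $s\le f_c^d$.

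\subsection{Proof of Lemma~\ref{le:global}}
Let $V_j$ be the open ball of radius $m/2$ around $t_j$. These balls are disjoint, and $U_j\subset V_j$. Put
\[
\tau_j=\int w(t-t_j)|\phi|\dd t+\frac1m\int w_m(t-t_j)\dd\cE.
\]
Let $g$ be $\kappa(t-t_j)$, or its product with one coordinate of $t-t_j$. For $|t|\ge m/2$ we have $w(t)\lesssim w_m(t)/m$. So \eqref{eq:noise}, together with \eqref{eq:taylor} on the complement of $V_j$, gives $|\int_{V_j}g\dd h|\lesssim\tau_j$. On $U_j$, the function $g$ differs from $1$, or from the chosen coordinate, by $O(|t-t_j|^2)$. It follows that
\begin{equation}\label{eq:Ej}
E_j\lesssim\int_{V_j}w(t-t_j)\dd D+\tau_j.
\end{equation}

The first choice of $g$ also gives
\[
|a_j|\le\int_{V_j}\kappa(t-t_j)\dd|\hat x|+C\tau_j\le|\hat x|(V_j)-C^{-1}D(V_j)+C\tau_j.
\]
We sum over the $s$ spikes in $Q$. Since $|\hat x|(Q)\le|x|(Q)$, and $D=|\hat x|$ outside the balls $V_j$, we get $D(Q)\lesssim\sum_{t_j\in Q}\tau_j$. By \eqref{eq:Ej}, the same bound holds for $\cE(Q)$.

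The periodic functions $\sum_jw_m(t-t_j)$ and $\sum_jw(t-t_j)$ are $\lesssim1$. The second has integral $\lesssim s$ over $Q$, and hence $L^2(Q)$ norm $\lesssim\sqrt s$. Thus
\[
\cE(Q)\lesssim\sum_{t_j\in Q}\tau_j\lesssim\epsilon\sqrt s+\cE(Q)/m.
\]
For large $m$ the last term is absorbed by the left side.

\subsection{Proof of Lemma~\ref{le:local}}
Multiplying $q$ by a decaying function would push its spectrum out of the cube. Instead, we split $q$ into $2^d$ pieces, one for each corner of the cube, and multiply each piece by a function whose spectrum points inwards from that corner. These multipliers are complex, and we must choose them so that positivity survives.

Let $N=400$ and $\beta=1/N$. For $\re\zeta_l\ge0$ and $u\in\R^d$ define
\[
\Phi(\zeta)=\Big(\frac1d\sum_{l=1}^d(1+\zeta_l)^\beta\Big)^{-N},\qquad\Omega(u)=(1+|u|)^{-1-\beta}\sum_{l=1}^d(1+|u_l|)^{\beta-1},
\]
with principal branches. We write $\circ$ for the coordinatewise product, and $\sigma$ always ranges over $\{\pm1\}^d$. The positivity that we need is contained in the next lemma, proved in Section~\ref{sec:pos}.

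\begin{lemma}\label{le:pos}
If $p(v)=\sum_\sigma p_\sigma e^{i\sigma\cdot v}$ satisfies $|p|\le1=p(0)$ on $\R^d$, then for all $u\in\R^d$
\[
\re\sum_\sigma p_\sigma\Phi(i\sigma\circ u)\ge\frac\beta d\,\Omega(u).
\]
\end{lemma}

\emph{Properties of $\Phi$ and $\Omega$.} Clearly $(1+|u|)^{-2}\le\Omega(u)\le d$. For $b\in(0,\infty)^d$,
\begin{equation}\label{eq:scale}
\max\{1,b_1,\dots,b_d\}^{-2}\le\frac{\Omega(b\circ u)}{\Omega(u)}\le\min\{1,b_1,\dots,b_d\}^{-2}.
\end{equation}
For $u\in[0,\infty)^d$ we have $\sum_l(1+u_l)^\beta\ge(1+|u|)^\beta$, and hence
\begin{equation}\label{eq:Phi}
\Phi(u)\lesssim(1+|u|)^{-1},\qquad-\sum_l\partial_l\Phi(u)\lesssim\Omega(u).
\end{equation}
Moreover,
\[
\Phi(\zeta)=\int_0^\infty\frac{a^{N-1}}{(N-1)!}\prod_le^{-a(1+\zeta_l)^\beta/d}\dd a.
\]
Each factor in the product is completely monotone in $\zeta_l$. By Bernstein's theorem it is the Laplace transform of a positive measure on $[0,\infty)$ \cite[Sec.~XIII.4]{feller}. As $\Phi(0)=1$, there is a random vector $Y\in[0,\infty)^d$ with $\E e^{-\zeta\cdot Y}=\Phi(\zeta)$ whenever all $\re\zeta_l\ge0$. Differentiating at $0$ gives $\E|Y|=1$.

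\emph{The splitting.} Fix $\chi\in C_c^\infty(\R)$ equal to $1$ on $[-2,2]$. For $\varepsilon>0$ let
\[
\pi_0(\xi)=\frac{1+\xi}2,\qquad\pi_\varepsilon(\xi)=\pi_0(\xi)\Big(1-\chi\Big(\frac{1+\xi}\varepsilon\Big)\Big).
\]
We view these as Fourier multipliers in one variable, acting on the trigonometric polynomials in $\cB$ with the supremum norm. By Bernstein's inequality, $\pi_0$ has norm at most $1$. The difference $\pi_0-\pi_\varepsilon$ is $\varepsilon$ times a translated dilate of a fixed function in $C_c^\infty$, so its norm is $\lesssim\varepsilon$. For $\varepsilon\ge1$, $\pi_\varepsilon$ vanishes on $[-1,1]$. In particular, the $\pi_\varepsilon$ are uniformly bounded.

For a vector $\varepsilon\in[0,\infty)^d$, let $q_{\sigma,\varepsilon}$ be the result of applying the multiplier $\prod_l\pi_{\varepsilon_l}(\sigma_l\xi_l)$ to $q$. Then
\begin{equation}\label{eq:pieces}
\sum_\sigma q_{\sigma,0}=q,\qquad\|q_{\sigma,\varepsilon}\|_\infty\lesssim1,\qquad\|q_{\sigma,\varepsilon}-q_{\sigma,0}\|_\infty\lesssim|\varepsilon|.
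\end{equation}
Every frequency $\xi$ of $q_{\sigma,\varepsilon}$ satisfies $-1+2\varepsilon_l\le\sigma_l\xi_l\le1$.

Let $\rho_1,\dots,\rho_d$ be independent random variables with a common smooth density supported in $[1,2]$, and let $\psi(a)=\E e^{-ia\rho_1}$. Multiplication by $\psi(\sigma_l\varepsilon_lt_l)$ lowers $\sigma_l\xi_l$ by an amount between $\varepsilon_l$ and $2\varepsilon_l$. Writing $u=t/r$, we see that
\[
g_1(t)=\sum_\sigma\E\Big[q_{\sigma,Y/r}(t)\prod_l\psi(\sigma_lY_lu_l)\Big]
\]
is an average of uniformly bounded functions in $\cB$. So $g_1\in\cB$. We compare it with
\[
g_0(t)=\sum_\sigma q_{\sigma,0}(t)\,\E\prod_l\psi(\sigma_lY_lu_l)=\E\sum_\sigma q_{\sigma,0}(t)\,\Phi(i\sigma\circ\rho\circ u).
\]

\emph{Size estimates.} Let $X_1,\dots,X_d$ be independent of each other and of $Y$, with density $a^2e^{-a}/2$ on $(0,\infty)$. Then $|\psi(a)|\lesssim(1+|a|)^{-3}=\E e^{-X_l|a|}$ and $\E X_l^{-2}<\infty$. Let $u_+=(|u_1|,\dots,|u_d|)$. From \eqref{eq:scale}--\eqref{eq:pieces} we obtain
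\begin{align}
|g_1(t)|&\lesssim\E\,\Phi(X\circ u_+)\lesssim(1+|u|)^{-1},\label{eq:g1}\\
|g_1(t)-g_0(t)|&\lesssim\frac1r\,\E\big[|Y|e^{-Y\cdot(X\circ u_+)}\big]\lesssim\frac1r\,\E\,\Omega(X\circ u)\lesssim\frac{\Omega(u)}r.\label{eq:g10}
\end{align}
Since $|\psi|\le1$ and $|\psi(a)-1|\le2|a|$, we also have $|g_0(t)-q(t)|\lesssim|u|\,\E|Y|=|u|$. Therefore
\begin{equation}\label{eq:g1q}
|g_1(t)-q(t)|\lesssim(1+|t|)/r.
\end{equation}

\emph{Positivity.} Suppose that $|q(t)|=1$, and set
\[
p(v)=\overline{q(t)}\sum_\sigma q_{\sigma,0}(t)e^{i\sigma\cdot v}=\overline{q(t)}\,\Big(\prod_l(\cos v_l+\sin v_l\,\partial_l)\,q\Big)(t).
\]
The Bernstein--Szeg\H{o} inequality states that a real function $f$ on $\R$ with spectrum in $[-1,1]$ and $|f|\le1$ satisfies $f^2+(f')^2\le1$ \cite[Ch.~11]{boas}. Applying it to real parts of unimodular multiples shows that each operator $\cos v_l+\sin v_l\,\partial_l$ is a contraction on $\cB$. Thus $|p|\le1=p(0)$. Lemma~\ref{le:pos} and \eqref{eq:scale} give
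\[
\re\,\overline{q(t)}g_0(t)\ge\frac\beta d\,\E\,\Omega(\rho\circ u)\ge\frac\beta{4d}\,\Omega(u).
\]
By \eqref{eq:g10}, if $r_0$ is large enough then
\begin{equation}\label{eq:g1pos}
\re\,\overline{q(t)}g_1(t)\ge\frac\beta{8d}\,\Omega(u)\ge\frac\beta{8d}(1+|t|/r)^{-2}.
\end{equation}

\emph{Truncation.} Finally, let
\[
g(t)=\kappa(t/R)\,g_1\big((1-1/R)t\big).
\]
This is a Schwartz function in $\cB$, and \eqref{eq:ga} follows from \eqref{eq:g1}. The right side of \eqref{eq:g1} is a weight, so $|\nabla g_1(t)|\lesssim r/(r+|t|)$. Hence
\[
|g(t)-\kappa(t/R)g_1(t)|\lesssim\frac{\min\{r,|t|\}}R\,w_R(t).
\]
Together with \eqref{eq:g1q} and $|1-\kappa(t/R)|\lesssim|t|/R$, this gives \eqref{eq:gb}. Together with \eqref{eq:g1pos} and the lower bounds on $\kappa$, it gives \eqref{eq:gc}.

\subsection{Proof of Lemma~\ref{le:pos}}\label{sec:pos}
A classical lemma of M.~Riesz says that a band-limited function cannot fall from its maximum faster than a cosine. We need an averaged version that tolerates a small tail beyond the first half period.

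\begin{lemma}\label{le:riesz}
Let $f$ be a real function on $\R$ with spectrum in $[-1,1]$ and $|f|\le1=f(0)$. Let $Z\ge0$ be a random variable with mean $1$ and variance at most $1/400$. Then $\E f(\theta Z)\ge\E\cos(\theta Z)$ for $0\le\theta\le2$.
\end{lemma}
\begin{IEEEproof}
The function $(f(a)-\cos a)/a$ is square integrable and of exponential type at most $1$. It vanishes at $0$ because $f'(0)=0$. The sampling theorem on $\pi\Z$ gives
\[
f(a)-\cos a=\sum_{k\ne0}\frac{1-(-1)^kf(k\pi)}{(k\pi)^2}\,H_k(a),\qquad H_k(a)=\frac{a\sin a}{1-a/(k\pi)}.
\]
The coefficients are nonnegative and summable. Writing $H_k(a)=a\sin a+a^2\sin a/(k\pi-a)$ shows that $|H_k(a)|\le a+a^2$ for $a\ge0$. We may therefore take expectations term by term, and it suffices to prove $\E H_k(\theta Z)\ge0$.

On $[0,\pi]$ we have $H_k(a)\ge\frac12a\sin a\ge0$, and on $[0,5/2]$ this is at least $a^2/10$. By Chebyshev's inequality, $|Z-1|\le1/4$ with probability at least $0.96$. On this event $H_k(\theta Z)\ge9\theta^2/160$. If $\theta Z>\pi$, then $Z>3/2$ and $|H_k(\theta Z)|\le2\theta^2Z^2\le18\theta^2(Z-1)^2$. Thus
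\[
\E H_k(\theta Z)\ge\theta^2\Big(0.96\cdot\frac9{160}-\frac{18}{400}\Big)=0.009\,\theta^2\ge0.
\]
\end{IEEEproof}

We turn to Lemma~\ref{le:pos}. The case $u=0$ is immediate, so assume $u\ne0$. Write $d^{-1}(1+iu_l)^\beta=\alpha_l+ib_l$ with real $\alpha_l$ and $b_l$. Put $\alpha=\sum_l\alpha_l$ and $b=(b_1,\dots,b_d)$. Since $|b_l|\le\alpha_l\tan(\pi\beta/2)$,
\[
\theta:=N|b|/\alpha\le N\tan\frac{\pi}{2N}\le2.
\]
Let $Z$ have the gamma distribution with mean $1$ and variance $1/N$, so that $\E e^{-iaNZ}=(1+ia)^{-N}$. Then
\[
\Phi(i\sigma\circ u)=(\alpha+i\sigma\cdot b)^{-N}=\alpha^{-N}\,\E\,e^{-i\theta Z\,\sigma\cdot b/|b|}.
\]
Because $|\sigma\cdot b|\le|b|$, the function $f(a)=\re p(-ab/|b|)$ satisfies the hypotheses of Lemma~\ref{le:riesz}. We obtain
\[
\re\sum_\sigma p_\sigma\Phi(i\sigma\circ u)=\alpha^{-N}\E f(\theta Z)\ge\alpha^{-N}\E\cos(\theta Z)=\re\zeta^{-N},
\]
where $\zeta=\alpha+i|b|=d^{-1}\sum_l(1+i|u_l|)^\beta$.

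Write $\arg\zeta=\pi\beta/2-\vartheta$, so that $0\le N\vartheta\le\pi/2$, and let $\omega_l=|1+iu_l|$. By the concavity of the sine,
\[
|\zeta|\sin\vartheta=\frac1d\sum_l\omega_l^\beta\sin\Big(\beta\arcsin\frac1{\omega_l}\Big)\ge\frac\beta d\sum_l\omega_l^{\beta-1}.
\]
Now $\re\zeta^{-N}=|\zeta|^{-N}\sin(N\vartheta)\ge|\zeta|^{-N-1}\cdot|\zeta|\sin\vartheta$. The bounds $|\zeta|\le(1+|u|)^\beta$ and $\omega_l\le1+|u_l|$ complete the proof.

\subsection{Proof of Lemma~\ref{le:spike}}
Translate so that $t_j=0$. Apply Lemma~\ref{le:local} with $R=m$ and a value of $r$ that will be fixed below in terms of $d$ only. Until then, no constant depends on $r$. Let
\[
G=g-q(0)\kappa.
\]
This function also satisfies \eqref{eq:ga}, so $|\int\bar G\dd h|\lesssim\int w_m|\phi|\dd t$ by \eqref{eq:noise}. We split the integral into three parts.

On $U_j$ write $G=(q-q(0)\kappa)+(g-q)$. The first term vanishes at the origin, so the amplitude $a_j$ does not contribute to it. By \eqref{eq:cert},
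\[
\re\int_{U_j}\overline{(q-q(0)\kappa)}\dd h\ge\int_{U_j}(1-\kappa)\dd|\hat x|\gtrsim D(U_j).
\]
By \eqref{eq:gb} and \eqref{eq:taylor}, the second term contributes $O(E_j/r)$.

On $V_j\setminus U_j$ we have $h=qD$, and $\re\bar Gq\ge\re\bar gq-\kappa$. Consider a point of this region with $|q(t)|=1$, and let $r$ be large. If $|t|\le\sqrt r$, then \eqref{eq:gb} gives $\re\bar Gq\ge1-\kappa-C/\sqrt r\gtrsim1$. If $|t|>\sqrt r$, then $\kappa(t)\le\frac{c_1}2(1+|t|)^{-2}$, and \eqref{eq:gc} gives $\re\bar Gq\ge\frac{c_1}2(1+|t|)^{-2}-C\frac rmw_m$. In both cases
\[
\re\bar Gq\ge C^{-1}w-C\frac rm\,w_m.
\]

Outside $V_j$ the weight in \eqref{eq:ga} is at most $\frac{2r}mw_m$. By \eqref{eq:taylor}, this region contributes $O(\frac rm\int w_m\dd\cE)$.

Adding the three parts, we get
\[
\int_{V_j}w\dd D\lesssim\frac{E_j}r+\frac rm\int w_m\dd\cE+\int w_m|\phi|\dd t.
\]
By \eqref{eq:Ej}, $E_j$ is also at most a constant times the right side. We now fix $r$ large enough to absorb the term $E_j/r$, and take $K$ large enough that $m\ge r$. The lemma follows.

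\section{Proof of Proposition~\ref{pr:bench}}
We use the scaling and notation of Section~\ref{sec:upper}, now with $h=\tilde x-x$, and translate so that $t_j=0$. The relations \eqref{eq:noise} still hold, since they use only feasibility.

Let $\Sigma\ni0$ be a set whose points are at least $m/2$ apart. For large $m$, the matrix $(\kappa((t-t')/4))_{t,t'\in\Sigma}$ is within $1/2$ of the identity as an operator on $\ell_\infty(\Sigma)$. Hence some combination $g_\Sigma$ of the functions $\kappa((\cdot-t')/4)$, with coefficients bounded by $2$, equals $1$ at the origin and $0$ on the rest of $\Sigma$. It satisfies $|g_\Sigma|\lesssim1$ and has spectrum in $[-\frac14,\frac14]^d$.

Let $\tilde t$ be a point of $\tilde T$ closest to the origin. Both $T$ and $\Sigma=\{0\}\cup(\tilde T\setminus\{\tilde t\})$ are sets of the above kind. Choose $\xi\in[-\frac14,\frac14]^d$ with $\xi\cdot\tilde t=\min\{1,|\tilde t|\}/4$, and set
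\[
g(t)=\kappa(t/4)\,g_T(t)\,g_\Sigma(t)\,\sin(\xi\cdot(t-\tilde t)).
\]
If $\tilde T$ is empty, omit the last two factors and read $|\tilde t|=\infty$ below. The function $g$ is a Schwartz function in $\cB$ with $|g|\lesssim w$, and it vanishes on $\tilde T$ and on $T\setminus\{0\}$. Therefore
\[
|a_j|\min\{1,|\tilde t|\}\lesssim|a_j|\,|g(0)|=\Big|\int\bar g\dd h\Big|\lesssim\int w|\phi|\dd t\lesssim\epsilon.
\]
Undoing the dilation proves the proposition.

\end{document}
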